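# Sharp global guarantees for a penalty-based Levenberg–Marquardt method in equality-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Solodov and Uskov globalized the Levenberg–Marquardt method for the Lagrange optimality system by linesearch for a smooth exact penalty function with two adaptive parameters. We determine how far the global theory of this algorithm can be improved. For twice continuously differentiable data, every bounded sequence of iterates has an accumulation point that is stationary for the squared residual, however the penalty parameters behave. This does not extend to all accumulation points: we give a quartic problem in three variables on which a bounded sequence of iterates accumulates at points that are stationary neither for the residual nor for any of the penalty functions. We then find the exact worst-case complexity. Under boundedness and Lipschitz assumptions, the algorithm brings the residual below a fixed tolerance, or the gradient of its square below $\varepsilon$, in $O(\varepsilon^{-2\tau})$ iterations, where $\tau>1$ is the exponent in its descent test. For every choice of the algorithm's parameters, this order is attained on a family of problems with nine variables and one regular constraint. The values $\tau\ge2$ used in the local convergence theory thus lead to order at least $\varepsilon^{-4}$, whereas linesearch for the residual needs $O(\varepsilon^{-2})$ iterations.

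**Keywords** Levenberg–Marquardt method · exact penalty function · global convergence · worst-case complexity · lower bound · counterexample

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Write $z=(x,\lambda)$, let $L(z)=f(x)+\langle\lambda,h(x)\rangle$ be the Lagrangian, and let $\Phi=L'$ be its full gradient. The Lagrange optimality system is $\Phi(z)=0$. Since $\Phi'$ is symmetric, the Levenberg–Marquardt direction for this system at a point $z^k$, with regularization parameter $\sigma_k>0$, is

$$d^k=-\big((\Phi'(z^k))^2+\sigma_kI\big)^{-1}\Phi'(z^k)\Phi(z^k).\tag{2}$$

With suitable $\sigma_k$, full steps along these directions converge locally quadratically under an error bound, even when solutions are not isolated [7, 12].

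Define

$$\psi_1(z)=\tfrac12\|h(x)\|^2,\qquad \psi_2(z)=\tfrac12\Big\|\frac{\partial L}{\partial x}(z)\Big\|^2,\qquad \psi=\psi_1+\psi_2=\tfrac12\|\Phi\|^2,$$

so that $\psi'=\Phi'\Phi$. The traditional merit function for (2) is $\psi$, which does not distinguish minimizers of (1) from maximizers. For this reason, Izmailov, Solodov and Uskov [8] replaced it by the penalty function of Di Pillo and Grippo [6],

$$\varphi_{c_1,c_2}=L+c_1\psi_1+c_2\psi_2 .$$

Their algorithm increases $c_1$ or $c_2$ whenever this is needed to ensure

$$\langle\varphi'_{c_1,c_2}(z^k),d^k\rangle\le-\rho\|d^k\|^\tau,\tag{3}$$

where $\rho>0$ and $\tau>1$. Tests of this form are familiar from [5]. The local analysis in [8] takes $\tau\ge2$, and the experiments there use $\tau=2.1$.

The global convergence result [8, Theorem 1] distinguishes three situations. If both penalty parameters are eventually constant, each accumulation point is stationary for $\psi$ or for the final penalty function. If exactly one parameter changes infinitely often, each accumulation point of the iterates at which it changes is stationary for $\psi$. If both change infinitely often, stationarity is obtained only when the entire sequence converges. No bound on the number of iterations is given.

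This raises two questions: what happens in the last situation without convergence, and how much does the change of merit function cost in the worst case? We answer both, for all admissible values of the algorithm's parameters.

In Section 2 we bound the growth of the penalty parameters. In Section 3 we deduce that a bounded sequence of iterates always has an accumulation point stationary for $\psi$ (Theorem 1). We also show, by a polynomial example, that its other accumulation points can be nonstationary (Theorem 2).

In Section 4 we count the iterations needed to reach $\|\Phi\|\le\kappa$ or $\|\psi'\|\le\varepsilon$, with $\kappa>0$ fixed. Under boundedness and Lipschitz assumptions, the worst-case count is of order exactly $\varepsilon^{-2\tau}$ (Theorems 3 and 4). For $\tau=2.1$ this is $\varepsilon^{-4.2}$. Section 5 shows that a different rule for the penalty parameters removes both shortcomings.

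For Levenberg–Marquardt methods that monitor the residual, the bound $O(\varepsilon^{-2})$ is due to Ueda and Yamashita [11]; see also [1], and see [13] for recent lower bounds for Gauss–Newton methods. The same order holds for deterministic linesearch sequential quadratic programming under uniform constraint regularity [4], which keeps the merit parameter under control. These results do not cover the algorithm of [8], for which we know of no earlier complexity bound, upper or lower.

The idea of proving sharpness by fitting a function to a prescribed run follows Cartis, Gould and Toint [2]. Here the fitting must also account for two penalty terms, for their weights, and for all rejected trial points.

Examples of nonconvergence go back at least to Powell [10]; see also [9]. The closest in spirit to Theorem 2 is Chamberlain's example [3] of cycling caused by penalty weights that go up and down. In our example the weights never decrease, but their ratio oscillates.

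Both of our examples are worst-case constructions. They use specially chosen starting points, and along the runs that we analyze, $\Phi$ stays away from zero. They do not conflict with the local theory or the numerical results of [8].

Throughout, $a\asymp b$ means that $a/b$ lies between two positive constants. Auxiliary notation introduced within a proof is local to that proof.

## 2 The algorithm and the growth of its penalty parameters

At iteration $k$, put

$$a_0=\langle\Phi(z^k),d^k\rangle,\qquad a_i=\langle\psi_i'(z^k),d^k\rangle\ \ (i=1,2),\qquad D=\|\Phi'(z^k)d^k\|^2+\sigma_k\|d^k\|^2 .$$

The left-hand side of (3) equals $a_0+c_1a_1+c_2a_2$, and (2) gives $a_1+a_2=-D$. The following is [8, Algorithm 1], with the Armijo constant renamed $\beta$.

**Algorithm 1** The parameters are $\bar\sigma,q,\rho,\bar c_1,\bar c_2,\delta>0$, $\tau>1$, and $\nu,\beta,\theta\in(0,1)$. Given $z^0$, set $c_1=\bar c_1$ and $c_2=\bar c_2$. For $k=0,1,\dots$:

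1. Stop if $\psi'(z^k)=0$.
2. Compute $d^k$ from (2) with $\sigma_k=\min\{\bar\sigma,\|\Phi(z^k)\|^q\}$.
3. If (3) fails, take $i=1$ when $a_1\le-\nu D$, and $i=2$ otherwise. Replace $c_i$ by $\delta$ plus the value of $c_i$ that turns (3) into an equality.
4. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$\varphi_{c_1,c_2}(z^k+\alpha d^k)\le\varphi_{c_1,c_2}(z^k)+\beta\alpha\langle\varphi'_{c_1,c_2}(z^k),d^k\rangle ,$$
and set $z^{k+1}=z^k+\alpha_kd^k$.

Let $\mu=\min\{\nu,1-\nu\}$. The index selected in step 3 satisfies $-a_i\ge\mu D>0$. Hence an update increases $c_i$ by at least $\delta$, and (3) holds after step 3.

The new value of one parameter depends on the other, so the two might appear able to drive each other to infinity. The next lemma limits this effect.

**Lemma 1** *Let $c$ and $c^+$ be the values of $\max\{c_1,c_2\}$ before and after step 3 of iteration $k$. Then*

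$$c^+\le\max\{c,\Gamma_k/\mu\},\qquad\text{where}\quad \Gamma_k=\frac{|a_0|+\rho\|d^k\|^\tau+\delta\max\{|a_1|,|a_2|\}}{D}.$$

*Proof* Suppose that $c_i$ is updated. Let $j$ be the other index, and put $A=-a_i\ge\mu D$. Since $a_j=A-D$, the new value is

$$c_i^+=\delta+\frac{a_0+\rho\|d^k\|^\tau+c_j(A-D)}{A}\le c_j+(\Gamma_k-c_j)\frac DA .$$

If $c_j\ge\Gamma_k$, then $c_i^+\le c_j$. Otherwise $c_i^+\le c_j+(\Gamma_k-c_j)/\mu\le\Gamma_k/\mu$. □

We shall use the lemma as follows. Suppose that

$$\kappa\le\|\Phi(z^k)\|\le M,\qquad\|\Phi'(z^k)\|\le M,\qquad\|\psi'(z^k)\|\ge\varepsilon\tag{4}$$

for some positive $\kappa,M,\varepsilon$. Then $\sigma_k\ge\sigma_-:=\min\{\bar\sigma,\kappa^q\}$, and

$$\frac{\varepsilon}{M^2+\bar\sigma}\le\|d^k\|\le\frac{M^2}{\sigma_-},\qquad 
\Gamma_k\le\frac{M+\rho\|d^k\|^{\tau-1}+\delta M^2}{\sigma_-\|d^k\|}\le\frac C\varepsilon,\tag{5}$$

where $C$ depends only on $M$, $\kappa$ and the algorithm's parameters.

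**Remark 1** Suppose that the iterates converge to a solution with a noncritical multiplier, and that $q\in[1,2]$. According to [8, Proposition 1 and the proof of Lemma 1], we then have $d^k\to0$, $\|d^k\|=O(\|\Phi'(z^k)d^k\|)$ and $\|\Phi(z^k)\|=O(\|d^k\|)$. If $\tau\ge2$, it follows that $\{\Gamma_k\}$ is bounded, so both penalty parameters are eventually constant. This property, which is an assumption in [8, Theorem 2], therefore holds automatically there.

Both of our examples embed a least-squares problem in a Lagrange system, in the following way.

**Lemma 2** *Let $x=(u,y,v)$ with $v\in\mathbb R$, let $f(x)=g(u,y)+f_0(v)$, and let $h$ depend on $y$ only. Suppose that $g(0,y)=0$ and $g''_{uu}(0,y)=0$ for all $y$. Put $p(y)=g'_u(0,y)$ and $F=(p,h)$.*

*Then at every point with $u=0$ and $\lambda=0$,*

$$L=f_0(v),\qquad\psi_1=\tfrac12\|h(y)\|^2,\qquad\psi_2=\tfrac12\|p(y)\|^2+\tfrac12f_0'(v)^2 .$$

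*The direction (2) at such a point has zero $u$- and $\lambda$-components, and its other components are*

$$d_y=-(F'^{\top}F'+\sigma_kI)^{-1}F'^{\top}F,\qquad d_v=-\frac{f_0''f_0'}{(f_0'')^2+\sigma_k}.$$

*Proof* Order the variables as $((u,\lambda),y,v)$. At the points in question,

$$\Phi=\begin{pmatrix}F\\0\\f_0'\end{pmatrix},\qquad
\Phi'=\begin{pmatrix}0&F'&0\\F'^{\top}&0&0\\0&0&f_0''\end{pmatrix}.$$

Thus $\Phi'\Phi=(0,F'^{\top}F,f_0''f_0')$, and $(\Phi')^2$ is block diagonal with blocks $F'F'^{\top}$, $F'^{\top}F'$ and $(f_0'')^2$. □

## 3 Global convergence properties

We start with the conclusion that is valid for any behavior of the penalty parameters.

**Theorem 1** *Let $f$ and $h$ be twice continuously differentiable. Then every bounded infinite sequence generated by Algorithm 1 has an accumulation point $\bar z$ with $\psi'(\bar z)=0$.*

*Proof* Suppose not. Then there are $M,\varepsilon>0$ such that (4) holds for all $k$, with $\kappa=\varepsilon/M$. By Lemma 1 and (5), the penalty parameters are bounded, and hence eventually constant.

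By [8, Theorem 1(i)], recalled in Section 1, every accumulation point is then stationary for the final penalty function. However, (3) and (5) show that $\|\varphi'_{c_1,c_2}(z^k)\|\ge\rho\|d^k\|^{\tau-1}$ is bounded away from zero. This is a contradiction. □

Theorem 1 does not extend to all accumulation points. For $K>0$, consider the problem in $x=(u,y,v)\in\mathbb R^3$

$$\begin{array}{l}\text{minimize}\quad u^4+Ku(2+3y-y^3)+v^4-\dfrac{\bar\sigma}{12}v^3-v\\[1mm]
\text{subject to}\quad K(2-3y+y^3)=0.\end{array}\tag{6}$$

The feasible set is given by $y\in\{1,-2\}$. The objective is coercive on this set, so (6) has a global solution.

In the run constructed below, $y$ alternately comes very close to $-1$ and to $1$, moves slightly away, and jumps to the opposite side. Each close approach makes one penalty parameter much larger than the other, and this causes the next jump to be accepted.

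**Theorem 2** *Fix any parameters of Algorithm 1. For every sufficiently large $K$, there is a starting point from which the algorithm, applied to (6), generates a bounded infinite sequence with the following properties:*

*(i) $\alpha_k=1$ for all $k$, and both penalty parameters tend to infinity.*

*(ii) The sequence has accumulation points $\bar z$ such that $\psi'(\bar z)\ne0$ and $\varphi'_{c_1,c_2}(\bar z)\neq0$ for all $c_1,c_2$.*

*Proof* Lemma 2 applies with $p(y)=K(2+3y-y^3)$ and $f_0(v)=v^4-\bar\sigma v^3/12-v$. We work in the invariant subspace $u=0$, $\lambda=0$. There $\|\Phi\|^2\ge p^2+h^2\ge8K^2$, so $\sigma_k=\bar\sigma$ when $K$ is large.

*The full-step iteration.* Put

$$r(t)=3t^2-t^3,\qquad P(t)=\tfrac12K^2(4-r(t))^2,\qquad S(t)=\tfrac12K^2r(t)^2,\qquad\Lambda=24K^2/\bar\sigma .$$

The pair $(h^2/2,\,p^2/2)$ equals $(P(t),S(t))$ at $y=-1+t$, and $(S(t),P(t))$ at $y=1-t$. In either coordinate, a full step replaces $t$ by

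$$G(t)=t+\Delta(t),\qquad\Delta(t)=\frac{\Lambda r'(t)(2-r(t))}{12+\Lambda r'(t)^2}
=\frac{\Lambda t(1-t/2)(1-r(t)/2)}{1+3\Lambda t^2(1-t/2)^2}.$$

Let $A(t)=-P'(t)\Delta(t)$. Uniformly on $(0,3/\Lambda]$, each of the ratios

$$\frac{\Delta'(t)}{\Lambda},\qquad\frac{3P(t)}{\bar\sigma\Lambda},\qquad\frac{-P''(t)}{\bar\sigma\Lambda},\qquad\frac{A(t)}{\bar\sigma\Lambda^2t^2}$$

equals $1+O(1/\Lambda)$. We can therefore fix $K$ so large that $\Lambda\ge4$ and, on this interval, $\Delta(t)\asymp t$, $A(t)\asymp t^2$, and

$$\tfrac34\Lambda\le G'\le2\Lambda,\qquad P''\le-\bar\sigma,\qquad P\ge A+\bar\sigma .\tag{7}$$

We may also assume that $A(G(t))\ge4A(t)$ whenever both $t$ and $G(t)$ lie in this interval.

By (7), $G(3/\Lambda)>2$. Define $b_0=2$ and $b_{n+1}=G^{-1}(b_n)\in(0,3/\Lambda)$, and let $I_n=[b_{n+1},b_n]$. Then $b_n/b_{n+1}\in[3\Lambda/4,2\Lambda]$, and $G(I_n)=I_{n-1}$ for $n\geq 1$. Consequently, for $n\ge1$ the map $t\mapsto2-G^n(t)$ sends $I_n$ continuously onto $[0,2-b_1]$. The latter interval contains every $I_m$ with $m\ge1$.

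The $v$-component of a full step does not depend on $y$, and

$$d_v=-v/2+O(v^2),\qquad a_0=f_0'(v)d_v=v/2+O(v^2).$$

For small $v_0>0$, full steps thus produce a sequence with $v_k/3\le v_{k+1}\le2v_k/3$.

*The starting point.* Fix $\omega$ with $\max\{1/2,1/\tau\}<\omega<1$, and take $v_0>0$ small. Set $k_0=0$. Recursively, choose $n_j$ such that $v_{k_j}^\omega\in I_{n_j}$, and set $k_{j+1}=k_j+n_j$. We call the iterations $k_j\le k<k_{j+1}$ *round $j$*.

For each $J$, consider the points of $I_{n_0}$ whose successive images under the maps $2-G^{n_0},\dots,2-G^{n_{J-1}}$ belong to $I_{n_1},\dots,I_{n_J}$, respectively. By the covering property above, these points form a nonempty compact set. The sets are nested, so they have a common point $t_0$.

The full-step sequence starting from $x^0=(0,-1+t_0,v_0)$, $\lambda^0=0$ then satisfies

$$y_k=(-1)^{j+1}(1-t_k),\qquad t_k\in I_{k_{j+1}-k}\qquad\text{in round }j .$$

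In particular, it is bounded. We show that Algorithm 1 generates this sequence if $v_0$ is small enough. All asymptotic estimates used for this purpose refer to $v_0\to0$ and are uniform in $j$ and $k$.

We have $t_{k_j}\asymp v_{k_j}^\omega$, and hence $v_k=o(t_k)$ for all $k$. Also, $\min_jn_j\to\infty$, so $v_{k_{j+1}}=o(v_{k_j})$. Put

$$C_j=v_{k_j}/A(t_{k_j})\asymp v_{k_j}^{1-2\omega},\qquad C_{-1}=\max\{\bar c_1,\bar c_2\}.$$

Then $1/C_j=o(1)$ and $C_{j-1}=o(C_j)$ for $j\ge0$.

We argue by induction. Assume that the algorithm has followed the full-step sequence up to $z^{k_j}$, and arrives there with $c_1,c_2\le C_{j-1}$. Let $i=1$ for even $j$ and $i=2$ for odd $j$, and let $i'$ be the other index. At the points of round $j$, Lemma 2 gives

$$a_i=-(1+o(1))A(t_k),\qquad a_{i'}=O(t_k^4+v_k^2),\qquad\|d^k\|\asymp t_k .\tag{8}$$

*The penalty updates.* At $k=k_j$ we have $a_0=(\frac12+o(1))v_k$. On the other hand, $c_1a_1+c_2a_2=o(v_k)$, and $\|d^k\|^\tau=o(v_k)$ because $\omega\tau>1$. Thus (3) fails.

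Since $t_{k_j}=o(1)$, (8) yields $a_i/D=-1+o(1)$ and $a_{i'}/D=o(1)$. Step 3 therefore selects the index $i$ and sets

$$c_i=(\tfrac12+o(1))C_j .$$

In particular, $c_{i'}=o(c_i)$, and both parameters are at most $C_j$.

For $k_j<k<k_{j+1}$, we have $v_k\le v_{k_j}$ and $A(t_k)\ge4A(t_{k_j})$. Hence $a_0\le(\frac14+o(1))c_iA(t_k)$. Moreover, $c_{i'}a_{i'}=o(c_iA(t_k))$, and

$$\frac{\|d^k\|^\tau}{c_iA(t_k)}=O\Big(\frac{\max\{1,t_{k_j}^{\tau-2}\}}{C_j}\Big)=O\big(C_j^{-1}+v_{k_j}^{\omega\tau-1}\big)=o(1).$$

By (8), test (3) holds at these points, so there is no further update in this round.

*The stepsizes.* Let $k_j\le k<k_{j+1}-1$. Along the full step, $t$ stays in $(0,b_1]$. On $[0,1]$, the second derivative of $\alpha\mapsto\varphi_{c_1,c_2}(z^k+\alpha d^k)$ is

$$(c_iP''+c_{i'}S'')\Delta(t_k)^2+O(c_iv_k^2).$$

This is negative, by (7) and because $c_{i'}=o(c_i)$ and $v_k=o(t_k)$. The function is thus concave with negative initial slope, and $\alpha_k=1$.

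For $k=k_{j+1}-1$, the $y$-dependent part of $\psi_i$ drops from $P(t_k)$ to $S(t_{k+1})=o(1)$. The full step therefore changes the penalty function by $-c_i(P(t_k)+o(1))$, while the initial slope is $-c_i(A(t_k)+o(1))$. By the last inequality in (7), again $\alpha_k=1$. This completes the induction, and (i) follows because $C_j\to\infty$ as $j\to\infty$.

*The accumulation points.* Now keep $v_0$ fixed and let $j\to\infty$. Then

$$t_{k_{j+1}-1}=G^{-1}(2-t_{k_{j+1}})\to b_1 .$$

Hence both points $\bar x=(0,\pm(1-b_1),0)$, $\bar\lambda=0$ are accumulation points. Since $\Delta(b_1)=2-b_1\ne0$, the gradient of $\psi$ does not vanish at either of them. Finally, at these points

$$\frac{\partial\varphi_{c_1,c_2}}{\partial v}=f_0'(0)\big(1+c_2f_0''(0)\big)=-1$$

for all $c_1,c_2$. This proves (ii). □

Thus, in [8, Theorem 1(iv)], convergence of the sequence cannot be relaxed to boundedness if the conclusion is to hold at every accumulation point.

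## 4 Worst-case complexity

Fix $\kappa>0$. For $\varepsilon\in(0,1]$, let $N$ be the first index $k$ such that

$$\|\Phi(z^k)\|\le\kappa\qquad\text{or}\qquad\|\psi'(z^k)\|\le\varepsilon,$$

with $N=\infty$ if there is no such index. We use the following assumption.

**(B)** There is a convex set containing $z^k$ and $z^k+d^k$ for all $k<N$, on which $|L|$, $\|\Phi\|$ and $\|\Phi'\|$ are bounded by $M$, and $\Phi'$ is Lipschitz-continuous with constant $M$.

For example, (B) holds with some $M$ if the iterates are bounded and $f''$, $h''$ are locally Lipschitz-continuous.

Recall the standard estimate for the Armijo rule. Suppose that a function has slope $-s<0$ along $d$, and that its gradient is Lipschitz-continuous with constant $\ell$ on the corresponding segment. Then the accepted step decreases the function by at least

$$\beta\min\Big\{s,\ \frac{2\theta(1-\beta)s^2}{\ell\|d\|^2}\Big\}.\tag{9}$$

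**Theorem 3** *Under (B), Algorithm 1 satisfies $N\le C\varepsilon^{-2\tau}$, where $C$ depends only on $M$, $\kappa$ and the parameters of the algorithm.*

*Proof* For $k<N$, Lemma 1 and (5) give $c_1,c_2=O(1/\varepsilon)$. Hence the gradient of the current penalty function has Lipschitz constant $M+2M^2(c_1+c_2)=O(1/\varepsilon)$ on the set in (B). By (3), (5) and (9), each step decreases this function by at least a constant multiple of

$$\min\{\varepsilon^\tau,\varepsilon^{2\tau-1}\}=\varepsilon^{2\tau-1}.$$

An update raises the value of the penalty function by at most $M^2/2$ times the increment of the parameter. Furthermore, all the penalty functions are bounded below by $-M$ on the set in (B). The decreases over any initial segment of the iterations $k<N$ therefore add up to at most $2M+M^2(c_1+c_2)/2$, with the last values of $c_1$ and $c_2$. This sum is $O(1/\varepsilon)$, and the assertion follows. □

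For this bound to be attained, all the estimates in its proof must be sharp simultaneously. In particular, most stepsizes must be of order $\varepsilon^{\tau-1}$. Such short steps decrease the residual, so occasional longer steps must restore it, while hardly decreasing the penalty function.

The next lemma produces this behavior in the plane. In it, $W$ plays the role of the penalty function, and $W+5s^2/4$ that of the squared residual.

**Lemma 3** *Given $\beta,\theta\in(0,1)$, there is $C_0\ge1$ such that the following holds for all sufficiently small $\gamma>0$. There exist $U,V\in C^\infty(\mathbb R)$ with*

$$|U|,\,|U'|,\,|U''|,\,|V'|,\,|V''|\le C_0,\qquad|V(t)|\le C_0(1+\gamma|t|),$$

*and a point $\zeta^0\in\mathbb R^2$, having the following property. Let $W(s,t)=U(s)+V(t)$, and define $\zeta^k=(s_k,t_k)$ by*

$$\zeta^{k+1}=\zeta^k+\alpha_ke^k,\qquad e^k=-W'(\zeta^k)-(5s_k/2,\,0),$$

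*where $\alpha_k$ is given by the Armijo rule for $W$ with parameters $\beta,\theta$. Then $\alpha_0=1$, and for all $k$,*

$$\langle W'(\zeta^k),e^k\rangle=-\gamma,\qquad1\le\|e^k\|\le5,\qquad|s_k|\le2,\qquad|t_k|\le C_0(1+\gamma k).$$

*Proof* We construct a cycle of short steps followed by two unit steps, which then repeats with a shift in $t$.

For $s>4/5$, let $r(s)>1$ be the larger root of $r+1/r=5s/2$. Then $r'>0$, $r(s)<5s/2$, $r(1)=2$ and $r'(1)=10/3$. Let $I=[9/10,3/2]$. Choose a smooth compactly supported $U$, independent of $\gamma$, such that

$$U'(s)=-\frac1{r(s)}\ \text{ on }I,\qquad U'(s)=-\frac{3s}2-\frac{29}{20}\ \text{ on }\Big[-\frac{11}{10},-\frac9{10}\Big],$$

and, for some $\omega>0$,

$$U(s')\ge U(s)+U'(s)(s'-s)+\omega(s'-s)^2\qquad(s\in I,\ |s'|\le3).\tag{10}$$

To see that this is possible, note that $U''=r'/r^2>0$ on $I$, so $U|_I$ has a smooth strongly convex extension. Add to it a nonnegative smooth function supported in $(-2,0)$ that produces the required derivative on the second interval. Then cut off outside $[-3,3]$.

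*The short steps.* Put $w=\sqrt{1+\gamma}$, and for the moment take $V(t)=-wt$. At a point $\zeta=(s,t)$ with $s\in I$, the direction is $e=(-r(s),w)$, and the slope of $W$ along it is $1-w^2=-\gamma$. Moreover,

$$W(\zeta+\alpha e)-W(\zeta)=-\gamma\alpha+E(s,\alpha),\qquad E(s,\alpha)=U(s-\alpha r(s))-U(s)-\alpha .$$

By (10) and the boundedness of $U''$, we have $E(s,\alpha)\asymp\alpha^2$ for $\alpha\in(0,1]$. The Armijo inequality reads $E(s,\alpha)\le(1-\beta)\gamma\alpha$. Hence the accepted stepsize satisfies $\alpha\asymp\gamma$, and the step decreases $W$ by at most $\gamma\alpha$.

Start at $\zeta^0=(29/20,0)$; the iterates will be renumbered at the end. Let $m$ be the first index with $s_m\le1$. Then $m\asymp1/\gamma$ and $s_m=1+O(\gamma)$. Since $r(s_k)\ge2$ for $k<m$, we also have $\sum_{k<m}\alpha_k\le1/2$.

*The two unit steps.* Define $\zeta^{m+1}=(s_m-r(s_m),\,t_m+w)$. Then $s_{m+1}=-1+O(\gamma)$ and $U'(s_{m+1})=1/20+O(\gamma)$. The first component of the direction at $\zeta^{m+1}$ is $29/20-s_{m+1}$. Put

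$$\hat w=\sqrt{\gamma+U'(s_{m+1})\big(\tfrac{29}{20}-s_{m+1}\big)}=\tfrac7{20}+O(\gamma),\qquad T=t_{m+1}+\hat w,\qquad\zeta^{m+2}=(\tfrac{29}{20},T).$$

Note that $1\le T\le4$.

Fix a small $\eta\in(0,1-\theta)$, independent of $\gamma$, to be specified below. Redefine $V$ on $[0,T]$ so that:

(a) $V(t)=-wt$ on $[0,t_{m+1}-\eta]$, and $V'=-w$ near $T$;

(b) $V'\le-\hat w$ on $[t_{m+1}-\eta,t_{m+1}]$, and $V'=-\hat w$ near $t_{m+1}$;

(c) $W(\zeta^{m+1})=W(\zeta^m)-\beta\gamma$ and $W(\zeta^{m+2})=W(\zeta^{m+1})-\beta\gamma$.

These requirements can be met as follows. The first equality in (c) means that

$$V(t_{m+1})=-wt_{m+1}-\big(E(s_m,1)-(1-\beta)\gamma\big),$$

where the expression in parentheses is positive and bounded. On the interval in (b), take for $V'$ a smooth monotone transition from $-w$ to $-\hat w$. Then subtract the nonnegative multiple of a bump function that gives the required integral. On $[t_{m+1},T]$, take a transition back to $-w$, and add the multiple of a bump function required by the second equality in (c).

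The two intervals have lengths bounded away from zero, and the required integrals are bounded. So $V'$ and $V''$ are bounded uniformly in $\gamma$.

Extend $V'$ to $\mathbb R$ with period $T$. Since

$$V(t+T)-V(t)=W(\zeta^{m+2})-W(\zeta^0)\in[-3\gamma,0],$$

the stated bound on $|V|$ holds. The slope equals $-\gamma$ at $\zeta^m$, and also at $\zeta^{m+1}$ by the choice of $\hat w$. By (c), the unit step is accepted at both points.

*The short steps are unaffected.* Let $k<m$. For $\alpha\le\theta$, we have $t_k+\alpha w\le t_{m+1}-\eta$, so the trial value of $W$ has not changed. The same holds for $\alpha=1$ if $t_m-t_k\ge\eta$. It remains to check that $\alpha=1$ is still rejected when $t_m-t_k<\eta$.

In that case, let $A=\sum_{j=k}^{m-1}\alpha_j=(t_m-t_k)/w\in(0,\eta)$. Then $s_j=1+O(\eta+\gamma)$ for $k\le j\le m$, and hence $s_k-s_m=(2+O(\eta+\gamma))A$. As $1-r'(1)=-7/3$, it follows that

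$$\zeta^k+e^k=\zeta^{m+1}-A\big(\tfrac{14}3+O(\eta+\gamma),\ w\big).$$

Using (b), we obtain

$$W(\zeta^k+e^k)-W(\zeta^{m+1})\ge\big(-\tfrac1{20}\cdot\tfrac{14}3+\tfrac7{20}+O(\eta+\gamma)\big)A=\big(\tfrac7{60}+O(\eta+\gamma)\big)A .$$

The implied constants here do not depend on $\eta$. Choose $\eta$ so that the right-hand side is at least $A/10$ for all small $\gamma$. Since $W(\zeta^{m+1})\ge W(\zeta^k)-\gamma A-\beta\gamma$, we conclude that

$$W(\zeta^k+e^k)\ge W(\zeta^k)-\beta\gamma+(\tfrac1{10}-\gamma)A>W(\zeta^k)-\beta\gamma .$$

Thus the unit step is rejected.

By periodicity, $\zeta^{k+m+2}=\zeta^k+(0,T)$ for all $k$. Together with $m\asymp1/\gamma$, this gives the bound on $t_k$. The bounds on $s_k$ and $e^k$ follow from the explicit formulas above. Finally, renumbering the sequence to start at $\zeta^{m+1}$ gives $\alpha_0=1$. □

We now realize this planar process, scaled by $\varepsilon$, as a run of Algorithm 1. An additional variable makes the algorithm set $c_2=1/\varepsilon$ at its first iteration.

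**Theorem 4** *Fix $\kappa>0$ and any parameters of Algorithm 1. There are constants $M,c>0$ such that, for every sufficiently small $\varepsilon>0$, there exist $C^\infty$ functions $f,h:\mathbb R^9\to\mathbb R$ and a starting point with the following properties:*

*(i) The functions $f$, $h$ and their derivatives up to order three are bounded by $M$ on $\mathbb R^9$. Moreover, $\lambda^k=0$ for all $k$, and (B) holds.*

*(ii) Problem (1) is feasible, and $\|h'(x)\|\ge1$ at every feasible point and at every iterate.*

*(iii) $N\ge c\,\varepsilon^{-2\tau}$.*

*Proof* Apply Lemma 3 with

$$\gamma=5^\tau\rho\,\varepsilon^{\tau-1}.$$

Put $S=1+\bar\sigma$. Let $\chi:\mathbb R\to[0,1]$ be a smooth function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. In this proof, "bounded" means bounded uniformly in $\varepsilon$. The variables are $x=(u,y,v)\in\mathbb R^5\times\mathbb R^3\times\mathbb R$.

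*The problem data.* For a constant $B$ to be chosen, define

$$\begin{aligned}
Q(y_1)&=\frac{5S}{4(1-\bar c_1\varepsilon)}\,y_1^2\chi(y_1),\\
P_1(y_1)&=B+S\varepsilon^2U(y_1/\varepsilon)-(1+\bar c_1\varepsilon)Q(y_1),\\
P_2(y_2)&=B+S\varepsilon^2V(y_2/\varepsilon)\chi(\gamma\varepsilon y_2).
\end{aligned}$$

By Lemma 3, the functions $P_i-B$ and their first two derivatives are bounded, independently of $B$. The same is true of $Q$ and its first three derivatives. Put

$$R_1=\sqrt{2P_1},\qquad R_2=\sqrt{2P_2},\qquad R=2\sqrt{B+Q}.$$

Fix $B$ so large that these three functions are at least 1, that their derivatives have absolute value at most $1/2$, and that $R>\max\{\kappa,\bar\sigma^{1/q}\}$. Define angles $\omega_1(y_1)$ and $\omega_2(y_2)$ by $\omega_i(0)=0$ and

$$\omega_1'=\frac{\sqrt{1-(R_1')^2-(R')^2}}{R_1},\qquad\omega_2'=\frac{\sqrt{1-(R_2')^2}}{R_2}.$$

Set

$$p=(R_1\cos\omega_1,\ R_1\sin\omega_1,\ R_2\cos\omega_2,\ R_2\sin\omega_2,\ R\cos y_3),\qquad h=R\sin y_3 .$$

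For $F=(p,h)$, direct calculation gives

$$\tfrac12\|F\|^2=P_1+P_2+2(B+Q),\qquad F'^{\top}F'=\operatorname{diag}(1,1,R^2).\tag{11}$$

Regard $p_1,p_2$ as functions of $y_1$ alone, and $p_3,p_4$ as functions of $y_2$ alone. Let

$$g(u,y)=\sum_{j=1}^2\frac{\chi(u_j)}2\int_{y_1-u_j}^{y_1+u_j}p_j(t)\,dt+\sum_{j=3}^4\frac{\chi(u_j)}2\int_{y_2-u_j}^{y_2+u_j}p_j(t)\,dt+\chi(u_5)u_5p_5(y).$$

Each summand is odd in its variable $u_j$ near zero, so $g(0,y)=0$ and $g''_{uu}(0,y)=0$. Also $g'_u(0,y)=p(y)$. The functions $p_1,\dots,p_4$ have bounded derivatives of orders zero to two, while $p_5$ and $h$ have bounded derivatives of orders zero to three. Hence $g$ has bounded derivatives of orders zero to three.

Next, fix $b>0$ with $\nu b^2/(4\bar\sigma)>50S$, and a smooth compactly supported function $\Psi$ with

$$\Psi'(0)=0,\qquad\Psi''(0)=-1,\qquad\Psi'(1)=-3,\qquad\Psi''(1)=0 .$$

For $\vartheta\in[1/2,2]$, to be chosen below, put

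$$H=\vartheta\varepsilon,\qquad\ell=\frac{bH}{H^2+\bar\sigma},\qquad f_0(v)=\chi(v)\big(bv+H\ell^2\Psi(v/\ell)\big).$$

Since $H\asymp\ell\asymp\varepsilon$, the derivatives of $f_0$ of orders zero to three are bounded. Furthermore,

$$f_0'(0)=b,\qquad f_0''(0)=-H,\qquad f_0'(\ell)=b-3H\ell,\qquad f_0''(\ell)=0.\tag{12}$$

Take $f=g+f_0$, and start from

$$u=0,\qquad(y_1,y_2)=\varepsilon\zeta^0,\qquad y_3=\pi/4,\qquad v=0,\qquad\lambda=0 .$$

By Lemma 2 and (11), the variables $u$, $\lambda$ and $y_3$ never change. Assertion (i) follows, with the set $\mathbb R^9\times[-1,1]$ in (B).

The feasible set is given by $\sin y_3=0$. Since $\partial h/\partial y_3=R\cos y_3$, and we may assume $R\ge2$, assertion (ii) follows as well. At every iterate $\|\Phi\|\ge R$, so $\|\Phi\|>\kappa$ and $\sigma_k=\bar\sigma$.

Write $(y_1,y_2)=\varepsilon\zeta$ with $\zeta=(s,t)$. Suppose that $u$, $\lambda$ and $y_3$ have their initial values, and that

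$$|y_1|\le1,\qquad|y_2|\le1/(\gamma\varepsilon).\tag{13}$$

Then

$$\psi_1=B+Q,\qquad\psi_2=3B+S\varepsilon^2W(\zeta)-\bar c_1\varepsilon Q+\tfrac12f_0'(v)^2 .\tag{14}$$

Consequently,

$$\begin{aligned}
\psi&=4B+S\varepsilon^2\big(W(\zeta)+\tfrac54s^2\big)+\tfrac12f_0'(v)^2,\\
\varphi_{\bar c_1,1/\varepsilon}&=\text{const}+S\varepsilon W(\zeta)+f_0(v)+\frac{f_0'(v)^2}{2\varepsilon}.
\end{aligned}\tag{15}$$

By Lemma 2, (11) and (15), at $\zeta=\zeta^k$ the $(y_1,y_2)$-component of the direction (2) is exactly $\varepsilon e^k$. Moreover, $\|\psi'\|\ge S\varepsilon\|e^k\|>\varepsilon$ there.

*The first iteration.* The following estimates refer to $\varepsilon\to0$ and are uniform in $\vartheta$. By (12), $d_v=\ell$, so $\|d^0\|=O(\varepsilon)$. Using (14), we obtain

$$a_0=b\ell=\frac{b^2\vartheta}{\bar\sigma}\varepsilon+o(\varepsilon),\qquad|a_1|\le50S\varepsilon^2,$$

$$a_2=-S\varepsilon^2\gamma-\bar c_1\varepsilon a_1-bH\ell=-\frac{b^2\vartheta^2}{\bar\sigma}\varepsilon^2+o(\varepsilon^2).$$

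Thus (3) fails for the initial penalty parameters. By the choice of $b$,

$$a_1+\nu D=(1-\nu)a_1-\nu a_2>0,$$

so step 3 updates $c_2$. The new value equals $1/\varepsilon$ if and only if

$$a_0+\bar c_1a_1+(1/\varepsilon-\delta)a_2+\rho\|d^0\|^\tau=0 .$$

The left-hand side is continuous in $\vartheta$. Since $\tau>1$, it equals $b^2\vartheta(1-\vartheta)\varepsilon/\bar\sigma+o(\varepsilon)$. It therefore has a root in $[1/2,2]$, and we take this root as $\vartheta$.

After the update, the slope of the penalty function along $d^0$ is $-\rho\|d^0\|^\tau+\delta a_2=o(\varepsilon)$. Recall that $\zeta^1=\zeta^0+e^0$ and $W(\zeta^1)<W(\zeta^0)$. By (12) and (15), the unit step changes the penalty function by

$$S\varepsilon\big(W(\zeta^1)-W(\zeta^0)\big)+b\ell-3\vartheta b\ell+O(\varepsilon^3)\le-\tfrac12b\ell+O(\varepsilon^3).$$

As $\ell\asymp\varepsilon$, this step is accepted. It leads to $\zeta=\zeta^1$ and $v=\ell$.

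*The subsequent iterations.* Since $f_0''(\ell)=0$, the variable $v$ does not change any more. Suppose that $k\ge1$, that the current iterate has $\zeta=\zeta^k$, and that $(c_1,c_2)=(\bar c_1,1/\varepsilon)$. Suppose also that

$$k\le\frac1{2C_0\gamma^2\varepsilon^2}.\tag{16}$$

On the segment from $z^k$ to $z^k+d^k$, Lemma 3 gives $|y_1|\le7\varepsilon$ and $|y_2|\le(C_0+5)\varepsilon+1/(2\gamma\varepsilon)$. So (13) holds on this segment. By (15),

$$\langle\varphi'_{c_1,c_2}(z^k),d^k\rangle=-S\varepsilon\gamma\le-\rho(5\varepsilon)^\tau\le-\rho\|d^k\|^\tau .$$

The penalty parameters are therefore unchanged. Again by (15), the linesearch coincides with the one for $W$ in Lemma 3, so the next iterate has $\zeta=\zeta^{k+1}$.

By induction, $\|\psi'(z^k)\|>\varepsilon$ for all $k$ satisfying (16). Hence

$$N\ge\frac1{2C_0\gamma^2\varepsilon^2}=\frac{\varepsilon^{-2\tau}}{2C_0\,25^\tau\rho^2},$$

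which is (iii). □

**Remark 2** As is usual for lower complexity bounds, the problem in Theorem 4 depends on $\varepsilon$, while its dimension and the constant $M$ do not. The iterates are not confined to a ball independent of $\varepsilon$.

The lower bound remains valid if the stopping test $\|\Phi\|\le\kappa$ is dropped. The upper bound is proved for fixed $\kappa>0$, and we make no claim about its sharp dependence on $\kappa$.

## 5 A penalty update with stronger global guarantees

The behavior found in Theorems 2 and 4 is caused by step 3, and can be avoided while keeping the objective in the merit function. Taking $c_1=c_2$ is suggested as a safeguard in [8, Section 5]. We combine this choice with a descent test that scales with the penalty parameter.

**Algorithm 2** Run Algorithm 1 with $c_1=c_2=c$, initially equal to some $\bar c>0$, and replace step 3 by the following rule: while $a_0>cD/2$, double $c$.

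**Proposition 1** *Under (B), Algorithm 2 satisfies $N\le C\varepsilon^{-2}$, where $C$ depends only on $M$, $\kappa$ and the parameters of the algorithm.*

*If $f''$ and $h''$ are locally Lipschitz-continuous, then every accumulation point of a bounded sequence generated by Algorithm 2 is stationary for $\psi$.*

*Proof* Let $\Theta_c=\psi+(L+M)/c$. The Armijo rules for $\Theta_c$ and $\varphi_{c,c}$ coincide. On the set in (B), $\Theta_c$ is nonnegative and nonincreasing in $c$, and its gradient has Lipschitz constant at most $2M^2+M/\bar c$. After the update of $c$,

$$\langle\Theta_c'(z^k),d^k\rangle=a_0/c-D\le-D/2\le-\sigma_k\|d^k\|^2/2 .$$

By (5) and (9), each step with $k<N$ decreases $\Theta_c$ by at least a constant multiple of $\varepsilon^2$. Updates of $c$ do not increase $\Theta_c$, and its initial value is at most $M^2/2+2M/\bar c$. This proves the first assertion.

For the second, let $M$ bound $|L|$ on the iterates. The successive values $\Theta_c(z^k)$ are then nonnegative and nonincreasing. Suppose that a subsequence converges to a point where $\psi'\ne0$. Along its tail, (4) holds with fixed constants, so the corresponding segments lie in a fixed ball. By (5) and (9), each of these steps decreases $\Theta_c$ by at least a fixed positive amount, which is impossible. □

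With $\psi$ in place of $\Theta_c$, the same argument gives the familiar bound $O(\varepsilon^{-2})$ for Armijo linesearch on the residual, under the same assumption and stopping test.

Algorithm 2 gives up the aim, pursued in [8], of keeping $c_2$ small, and we do not claim that it performs better in practice. It does show that the gap between $\varepsilon^{-2\tau}$ and $\varepsilon^{-2}$ can be closed by changing step 3 alone.
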